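# Re-optimization of opportunistic replacement activities: The cost of planning with expected lives

Claude

*Autonomous unpublished manuscript*

**Abstract**

A module whose parts have random lives is often maintained by replacing each life by its expectation and solving the deterministic opportunistic replacement problem anew at every workshop visit. We ask whether this method becomes optimal as the uncertainty vanishes, and show that it need not. Time is continuous, lives are independent, costs are constant, and the contract is long, with a fixed end date.

Suppose that a module has life-limited parts with a common limit, and $n$ parts with Weibull lives of shape $\beta>1$ whose mean equals that limit. Then the method degenerates into block replacement, whatever the costs. The ratio of its cost to the optimum tends to $1+0.4296\ldots\times n$ as $\beta\to\infty$ and the prices become small relative to the fixed cost. Over all modules with $n$ Weibull parts of a common shape $\beta>1$ and any number of life-limited parts, the worst ratio is $\Theta(n^{1-1/\beta})$. A loss of this order in $n$ remains if the lives of the installed parts are given a fixed discretization and only later lives are replaced by their means.

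One point of support per life is nevertheless enough if it is chosen with regard to the costs. We give a choice with ratio below $2.443$ for all lives with increasing failure rate, and a choice with ratio $1+O(\log\beta/\beta)$ for Weibull shapes of at least $\beta$. Both bounds are independent of the number of parts.

## Introduction

Removing an aircraft engine from service is expensive, regardless of how little is then done to it. When one part forces a workshop visit, it may therefore pay to replace other parts that still work. If all lives are known, the best schedule for the rest of the maintenance contract is the solution of an integer program.

Many lives are not known. Almgren, Andréasson, Anevski, Patriksson, Strömberg, and Svensson [1] deal with this by entering the expected remaining lives into the integer program. Its solution determines what is replaced at the present visit, and a new schedule is computed at the next one. In their simulations of a low pressure turbine this method beats the simple policies, and its gain is largest when the lives are least uncertain.

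This suggests that planning with expected lives is harmless when the uncertainty is small. The method is, after all, optimal when there is no uncertainty.

In this article we show that this need not be so. An optimal schedule readily gives up all its slack to save one replacement before the contract ends. Random failures can drive the module into a state without slack, and re-optimization then keeps it there. We determine the resulting loss and show how to choose the lives entered into the program so as to limit it.

## 1 Background

### 1.1 Replacement models and principles

The deterministic replacement problem goes back to Dickman, Epstein, and Wilamowsky [5]. Its polyhedral structure and complexity are studied in [1, 2]. Levi et al. [7] approximate a related problem by rounding the lives to shifted powers of two, a technique that originates in inventory theory [11]. Under the classical *block replacement* policy [3], all parts are replaced at equidistant times, and in between only failed parts are replaced.

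For random lives, [1] also formulates a two-stage model. The life of the installed part has several points of support, and later lives are set to their mean. Svensson [12] bounds the effect of the discretization on a single decision within that model. Richer stochastic programs and algorithms are developed in [6, 9, 10, 14], where the methods are compared numerically. We know of no earlier worst-case bound, upper or lower, on the cost of applying the models of [1] repeatedly.

Two ideas from other fields are related to ours. In revenue management, frequent re-solving can perform poorly when the deterministic problem is degenerate [4]. Our Proposition 6 compares each new plan with a repaired old one, as in model predictive control [8], and pays for each forecast error separately, in the spirit of the compensated coupling of [13].

### 1.2 Scope and outline

We make three contributions. First, we compute the exact long-run cost of re-optimization for modules that have parts of both kinds and a common planning life. The loss does not vanish with the uncertainty. Second, for Weibull lives of a common shape, we determine the worst loss from planning with expected lives, and we show that a fixed discretization in the two-stage model does not remove it. Third, for lives with increasing failure rate, we construct planning lives whose loss is bounded independently of the size of the module.

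Section 2 defines the policies, and Section 3 derives general bounds on their costs. The first two contributions are found in Section 4 and the third in Section 5.

## 2 A re-optimization model for an engine module

The parts of the module form the set $\mathcal N=\{1,\dots,N\}=\mathcal D\cup\mathcal S$. Those in $\mathcal D$ are deterministic, and the $n\ge1$ parts in $\mathcal S$ are stochastic. Time is continuous, all parts are new at time $0$, and the contract ends at time $T$. A physical copy of a part is called an *individual*.

An individual of part $i$ *expires* at age $X_i$, and all lives are independent. For $i\in\mathcal D$, $X_i$ equals the life limit $T_i>0$. For $i\in\mathcal S$ an expiry is called a *failure*, and

$$P(X_i>a)=1-F_i(a)=e^{-H_i(a)} .$$

Throughout, $H_i:[0,\infty)\to[0,\infty)$ is convex and not identically zero, with $H_i(0)=0$. Thus the failure rate is increasing in the weak sense. We write $\mu_i=EX_i$. A Weibull life of shape $\beta$ has $H_i(a)=(\Gamma(1+1/\beta)\,a/\mu_i)^\beta$.

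An individual that expires before $T$ must be replaced at once. Each maintenance *occasion* costs $d>0$, plus $c_i>0$ for each part $i$ replaced. A *policy* bases its decisions on the past, and it may create occasions at which nothing has expired. Let $\mathrm{OPT}(T)$ be the infimum of the expected cost over all policies, and put $\rho^*=\liminf_{T\to\infty}\mathrm{OPT}(T)/T$. Replacing all parts at every expiry gives

$$\rho^*\le \frac{d+\sum_{i\in\mathcal N}c_i}{E\min_{i\in\mathcal N}X_i}. \tag{1}$$

We next state the deterministic problem. At time $t<T$, suppose that part $i$ has remaining life $r_i\ge0$ and that its later individuals have life $\ell_i>0$. A *plan* consists of finite sets $P_i\subset[t,T)$ of replacement times, subject to two conditions. The least element of $P_i\cup\{T\}$ is at most $t+r_i$, and consecutive elements of this set differ by at most $\ell_i$. The cost of the plan is

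$$\sum_{i\in\mathcal N}c_i|P_i|+d\,\Big|\bigcup_{i\in\mathcal N}P_i\setminus\{t\}\Big| . \tag{2}$$

This is the replacement problem of [1] in continuous time, with the present occasion already paid for. For $t=0$ and $r=\ell$ we denote the least cost by $V(\ell,T)$.

**Definition 1 (one-point policy)** A *forecast* for part $i$ gives its remaining life $r_i(a)\ge0$ as a function of its age $a$. We require $r_i(a)$ to be nonincreasing and $a+r_i(a)$ to be nondecreasing. The *planning life* is $\ell_i=r_i(0)>0$. Deterministic parts always have $r_i(a)=T_i-a$.

The *one-point policy* runs the module until some part expires. It then computes an optimal plan from the forecasts, with $r_i=0$ for expired parts, and carries out the replacements planned for the present time. □

The method of [1] uses the *mean forecast* $r_i(a)=E[X_i-a\mid X_i>a]$. For a Weibull life of shape $\beta>1$ this function is continuous and decreases strictly from $\mu_i$ to $0$. We shall also use *fixed forecasts*, $r_i(a)=\max\{\ell_i-a,0\}$. Ties between optimal plans are broken by an arbitrary rule unless otherwise stated.

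**Definition 2 (two-stage policy)** At each expiry, a *two-stage policy* models the remaining life of each working stochastic part by a positive random variable $R_i$. Its distribution is chosen as a function of the age. The other parts have their true remaining lives, and individuals installed now or later have the lives $\ell_i$, with $\ell_i=T_i$ for $i\in\mathcal D$.

The policy replaces a set $J$ that contains the expired parts. It chooses $J$ to minimize the expectation, over $R$, of the least cost of a plan that replaces exactly $J$ now. □

For $n=1$ this is the model of [1, Section 4.2]. Let $C(T)$ be the expected cost of the policy under study. Its *loss factor* is

$$L=\liminf_{T\to\infty}\frac{C(T)}{\rho^*T}.$$

Our upper bounds on $C(T)/(\rho^*T)$ hold for every $T$.

**Example 3 (numerical illustration)** Take four deterministic and six stochastic parts, as in the turbine of [1]. Let all limits and mean lives equal $1$, let the stochastic lives be Weibull of shape $\beta$, and let the prices be negligible compared with $d$. With mean forecasts we obtain the following values.

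| $\beta$ | 2 | 4 | 6 | $\to\infty$ |
|---|---|---|---|---|
| Lower bound on $L$ | 1.73 | 2.51 | 2.83 | 3.57 |

They follow from (8) below and the estimate $E\min\{1,n^{-1/\beta}X\}\ge n^{-1/\beta}-e^{-b}/(b\beta)$, where $b=n\Gamma(1+1/\beta)^\beta$. If the lives are exactly $1$, the same method is optimal. □

## 3 General cost bounds

### 3.1 Renewal counts and deterministic schedules

We first collect some standard facts in the form that we need. Fix a policy. Let $K_i$ be the expected number of individuals of part $i$ that are used, and let $f_i$ be the expected number of their failures. Let $K_0$ be one plus the expected number of occasions. The expected cost is then $d(K_0-1)+\sum_ic_i(K_i-1)$. The service time of an individual within $[0,T]$ is denoted by $A$.

**Lemma 4 (counting)** *The following hold for every policy.*

(i) *For $i\in\mathcal S$ and $0<b\le\infty$, the expected number of failures of part $i$ at ages below $b$ is $E\sum H_i(\min\{A,b\})$, where the sum runs over its individuals.*

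(ii) *For $i\in\mathcal N$, $T/\mu_i\le K_i\le K_0$. For $i\in\mathcal S$, $f_i\le T/\mu_i$ and $f_i\le K_i-1$. Moreover, $\sum_{i\in\mathcal S}f_i\le K_0-1$.*

(iii) *If the stochastic lives are Weibull of a common shape $\beta$, then $K_0\ge T(\sum_{i\in\mathcal S}\mu_i^{-\beta})^{1/\beta}$.*

**Proof** Consider an individual of a stochastic part $i$, with life $X$. Condition on all other lives and on any randomization in the policy. Let $\tau$ be the service time that the individual would have if it never failed, with $\tau=0$ if it is never installed. Then $A=\min\{X,\tau\}$, and almost surely the individual fails if and only if $X<\tau$.

The variable $H_i(X)$ is standard exponential, so $EH_i(\min\{X,s\})=F_i(s)$ for every $s$. Taking $s=\min\{\tau,b\}$ and summing over the individuals gives (i).

Convexity yields

$$H_i(a+g)-H_i(a)\ge H_i(g),\qquad a,g\ge0. \tag{3}$$

Hence $E\max\{X-\tau,0\}\le\mu_iP(X>\tau)$, and so

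$$\mu_iF_i(\tau)\le E\min\{X,\tau\}\le\mu_i . \tag{4}$$

The service times of part $i$ add up to $T$. Summing (4) over the installed individuals gives $f_i\le T/\mu_i\le K_i$. For deterministic parts, $T/\mu_i\le K_i$ is clear. The rest of (ii) holds because each failure causes a replacement, and because two failures almost surely do not coincide, the distributions being continuous.

The occasions cut $[0,T]$ into an expected number $K_0$ of gaps. Given the past, a gap exceeds $g$ with probability at most $\exp(-\sum_{i\in\mathcal S}H_i(g))$, by (3). In the Weibull case the integral of this function is $(\sum_{i\in\mathcal S}\mu_i^{-\beta})^{-1/\beta}$. This proves (iii). □

Define

$$\rho(\ell)=\liminf_{T\to\infty}\frac{V(\ell,T)}{T},\qquad z(\ell)=\frac d{\min_i\ell_i}+\sum_{i\in\mathcal N}\frac{c_i}{\ell_i}.$$

**Lemma 5 (deterministic cost rates, cf. [7])** *For all $T,\lambda>0$ we have $V(\ell,T)\le T\rho(\ell)$ and $\rho(\ell)=\lambda\rho(\lambda\ell)$. Moreover, $z(\ell)\le\rho(\ell)\le z(\ell)/\ln2$.*

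**Proof** The restriction of a plan to an open interval of length $T$ is feasible for a new module. Hence $V(\ell,T')\ge\lfloor T'/T\rfloor V(\ell,T)$, which gives the first claim. The second is a change of time scale, and $z(\ell)\le\rho(\ell)$ follows by counting replacements.

Let $\xi$ be uniform on $[0,1)$, and round each $\ell_i$ down to the nearest number $\ell_i'$ of the form $2^{k+\xi}$, $k\in\mathbb Z$. Replacing part $i$ at the multiples of $\ell_i'$ has cost rate $z(\ell')$. Since $E[\ell_i/\ell_i']=\int_0^12^s\,ds=1/\ln2$, we get $Ez(\ell')=z(\ell)/\ln2$. □

### 3.2 The cost of forecast errors

Under a one-point policy, the *plan in force* is the one most recently computed. Initially it is an optimal plan for the new module. An expiry at time $t$ is *unforeseen* if the plan in force does not replace that individual at or before $t$. Only failures can be unforeseen. Let $U_i$ be the number of unforeseen failures of part $i$.

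**Proposition 6 (re-optimization inequality)** *Every one-point policy satisfies*

$$C(T)\le V(\ell,T)+\sum_{i\in\mathcal S}(d+c_i)\,EU_i .$$

*In particular,*

$$C(T)/T\le\rho(\mu)+\sum_{i\in\mathcal S}\frac{d+c_i}{\mu_i}\qquad\text{for mean forecasts,} \tag{5}$$

$$C(T)/T\le\rho(\ell)+\sum_{i\in\mathcal S}(d+c_i)\frac{H_i(\ell_i)}{\ell_i}\qquad\text{for fixed forecasts.} \tag{6}$$

**Proof** Let $t_0=0$, and let $t_1<t_2<\cdots$ be the occasions. Let $W_k$ be the cost that the plan chosen at $t_k$ incurs strictly after $t_k$. Thus $W_0=V(\ell,T)$.

We turn this plan into a plan at $t_{k+1}$. Keep everything scheduled after $t_{k+1}$. At $t_{k+1}$, replace the expired parts and the parts that had a replacement scheduled in $(t_k,t_{k+1}]$.

In the old plan, the first element of $P_i\cup\{T\}$ after $t_{k+1}$ is at most $t_{k+1}+\ell_i$, because no forecast exceeds $\ell_i$. The new plan is therefore feasible for the parts replaced at $t_{k+1}$. It is feasible for the other parts because their forecast expiry dates have not decreased.

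If an expiry at $t_{k+1}$ is foreseen, then $W_k$ already includes an occasion in $(t_k,t_{k+1}]$ and a replacement of that part there. The plan actually chosen at $t_{k+1}$ is no more expensive than ours. Hence

$$(\text{amount paid at }t_{k+1})+W_{k+1}\le W_k+\sum(d+c_i),$$

where the sum runs over the unforeseen failures at $t_{k+1}$. Summation over $k$ proves the first claim.

Now (5) follows from Lemma 5 and $EU_i\le f_i\le T/\mu_i$. With a fixed forecast, an unforeseen failure occurs at an age below $\ell_i$. By convexity, $H_i(\min\{A,\ell_i\})\le AH_i(\ell_i)/\ell_i$. Lemma 4(i) then gives $EU_i\le TH_i(\ell_i)/\ell_i$, and (6) follows. □

## 4 Planning with expected lives

### 4.1 The work scope for a common planning life

In this subsection and the next, all planning lives equal one number $\ell$. We call the times $T,T-\ell,T-2\ell,\dots$ *marks*. For an occasion at time $t$, write

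$$T-t=k\ell+x,\qquad k\in\{0,1,\dots\},\quad 0<x\le\ell .$$

Thus $x$ is the time to the next mark.

**Lemma 7 (work scope)** *Suppose that all planning lives equal $\ell$. A one-point policy replaces exactly the parts with $r_i<x$. A two-stage policy never replaces a part whose modelled remaining life is at least $x$ with probability one.*

**Proof** Fix a nonempty set $J$ of parts to be replaced now, and remaining lives $r_i>0$ for $i\notin J$. A part $i\notin J$ needs at least

$$k_i=\max\{0,\lceil(T-t-r_i)/\ell\rceil\}$$

replacements. Here $k_i=k+1$ if $r_i<x$, and $k_i\le k$ otherwise. A part in $J$ needs $k$ replacements after the present one. Let $\chi=1$ if some $i\notin J$ has $r_i<x$, and let $\chi=0$ otherwise. The cost (2) is then at least

$$d(k+\chi)+(k+1)\sum_{i\in J}c_i+\sum_{i\notin J}k_ic_i . \tag{7}$$

This bound is attained. There are $k$ marks in $(t,T)$. Replace the parts in $J$ at all of them, and replace each $i\notin J$ with $r_i\ge x$ at the last $k_i$ of them. Replace the remaining parts together when the first of them expires, and again at all $k$ marks.

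The unique minimizer of (7) is $J=\{i:r_i<x\}$, which contains the expired parts. For the second claim, removing such a part from $J$ leaves $J$ nonempty and lowers (7) by at least its price in every scenario. □

The work scope of the one-point policy thus depends neither on the costs nor on the tie-breaking rule.

### 4.2 Convergence to block replacement

Let $M_i(s)$ be the renewal function of $F_i$. It is the expected number of failures in $[0,s]$ when a new part is replaced only at failure, and it is continuous in $s$.

**Proposition 8 (exact long-run cost)** *Suppose that $\mathcal D\ne\emptyset$ and that all planning lives equal $\ell$. Suppose also that $H_i(a)>0$ and $r_i(a)<\ell$ for all $i\in\mathcal S$ and $a>0$. Then the one-point policy satisfies*

$$\lim_{T\to\infty}\frac{C(T)}T=\frac1\ell\Big(d+\sum_{i\in\mathcal N}c_i+\sum_{i\in\mathcal S}(d+c_i)M_i(\ell)\Big).$$

The right-hand side is the cost rate of block replacement with interval $\ell$. The horizon $T$ need not be a multiple of $\ell$.

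**Proof** Number the marks $G_0<G_1<\cdots$, with $-\ell<G_0\le0$, and call $B_j=[G_j,G_{j+1})$ a *block*. By Lemma 7, after the first occasion in $B_j$ every installed individual has a forecast expiry date of at least $G_{j+1}$. These dates never decrease. At later occasions in $B_j$, therefore, only failed parts are replaced.

*The first occasion approaches the mark.* Put $\eta_0=-G_0$, so that the deterministic parts are installed at $G_0+\eta_0$. They are not replaced in $B_0$.

Suppose that they are installed at $G_{j-1}+\eta_{j-1}$ and are not replaced again in $B_{j-1}$. Their expiry date is then $G_j+\eta_{j-1}\in B_j$. Hence $B_j$ has a first occasion $G_j+\eta_j$, and

$$0\le\eta_j\le\eta_{j-1}.$$

By Lemma 7 they are replaced at this occasion and at no later one in $B_j$. This completes the induction.

Fix $s\in\mathcal S$. The event $\eta_j>\delta$ requires that $\eta_{j-1}>\delta$ and that part $s$ survives from $G_j$ to $G_j+\delta$. By (3),

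$$P(\eta_j>\delta)\le e^{-jH_s(\delta)} .$$

*The first occasion renews the module.* Fix $a\in(0,\ell/2)$. Choose $\delta\in(0,a)$ such that $r_i(a)<\ell-\delta$ for all $i\in\mathcal S$. An occasion at most $\delta$ after a mark then removes every stochastic individual of age at least $a$.

Let $j\ge2$ and suppose that $\eta_{j-1}\le\delta$. After the first occasion in $B_{j-1}$ all ages are below $a$, so at time $G_j-a$ they are below $\ell$. Since $\eta_j\le\delta$, an individual that is kept at the first occasion in $B_j$ has age below $a$. It was therefore installed in $(G_j-a,G_j)$. This interval lies after the first occasion in $B_{j-1}$, so that part must have failed in it. For part $i$, this has conditional probability at most $H_i(\ell+a)-H_i(\ell)$.

Let $\mathcal E_j$ be the event that $\eta_j\le\delta$ and all parts are replaced at $G_j+\eta_j$. We have shown that, for every $T$,

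$$1-P(\mathcal E_j)\le e^{-(j-1)H_s(\delta)}+\sum_{i\in\mathcal S}\big(H_i(\ell+a)-H_i(\ell)\big).$$

*The cost of a block.* Condition on the history up to and including the first occasion in $B_j$. On $\mathcal E_j$, the expected cost of the block is

$$d+\sum_{i\in\mathcal N}c_i+\sum_{i\in\mathcal S}(d+c_i)M_i(\ell-\eta_j).$$

In every case it is at most the same expression with $1+M_i(\ell)$ in place of $M_i(\ell-\eta_j)$. Average over the blocks, let $T\to\infty$, and then let $a\to0$. □

Let $\gamma$ be Euler's constant, and put

$$q=1-\exp(-e^{-\gamma})=0.4296\ldots$$

**Proposition 9 (vanishing uncertainty)** *Suppose that $\mathcal D\neq\emptyset$ and that all life limits equal $1$. Let each stochastic life be distributed as a Weibull variable $X$ with mean $1$, shape $\beta>1$, and distribution function $F$. Then $F(1)\ge q$, and the one-point policy with mean forecasts has*

$$L\ge\frac{d}{d+\sum_{i\in\mathcal N}c_i}\,\big(1+nF(1)\big)\,E\min\{1,n^{-1/\beta}X\}. \tag{8}$$

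*For fixed $n$ and fixed costs,*

$$\lim_{\beta\to\infty}L=1+q\,\frac{\sum_{i\in\mathcal S}(d+c_i)}{d+\sum_{i\in\mathcal N}c_i}.$$

*This limit tends to $1+qn$ as all the ratios $c_i/d$ tend to $0$.*

**Proof** We have $F(1)=1-\exp(-\Gamma(1+1/\beta)^\beta)$. The function $\ln\Gamma(1+s)$ is convex, with value $0$ and derivative $-\gamma$ at $s=0$. Hence $F(1)\ge q$, and $F(1)\to q$ as $\beta\to\infty$.

The minimum of $n$ independent copies of $X$ is distributed as $n^{-1/\beta}X$. Thus (8) follows from Proposition 8, inequality (1), and $M_i(1)\ge F(1)$.

Let $\beta\to\infty$. Then $X\to1$ in probability, so (1) and Lemma 4(ii) give $\rho^*\to d+\sum_ic_i$. If $k\ge2$ lives have sum at most $1$, then each is at most $1$ and one of the first two is at most $1/2$. Therefore

$$0\le M_i(1)-F(1)\le\sum_{k\ge2}2F(1/2)F(1)^{k-2}\to0 .$$

The limit now follows from Proposition 8. □

### 4.3 The worst case

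We now allow arbitrary mean lives and life limits.

**Proposition 10 (worst loss from expected lives)** *Consider the one-point policy with mean forecasts, on modules whose $n$ stochastic lives are Weibull of a common shape $\beta>1$.*

(i) *For every such module, every tie-breaking rule, and every $T$,*
$$C(T)\le\big(n^{1-1/\beta}+1/\ln2\big)\rho^*T .$$

(ii) *For every $n$ and $\beta$ there is a module with $L\ge n^{1-1/\beta}/6$ under every tie-breaking rule.*

(iii) *Suppose that ties are broken in favour of the fewest immediate replacements. For fixed $\beta$ and $n\to\infty$, there are modules with $L\ge(1-o(1))\,n^{1-1/\beta}$. Thus the leading constant in* (i) *cannot be lowered.*

**Proof** (i) Lemma 4(ii) gives $\rho^*\ge z(\mu)$, so $\rho(\mu)\le\rho^*/\ln2$ by Lemma 5. By Hölder's inequality and Lemma 4(ii)–(iii),

$$\sum_{i\in\mathcal S}\frac{d+c_i}{\mu_i}\le n^{1-1/\beta}\Big(d\Big(\sum_{i\in\mathcal S}\mu_i^{-\beta}\Big)^{1/\beta}+\sum_{i\in\mathcal S}\frac{c_i}{\mu_i}\Big)\le n^{1-1/\beta}\rho^* .$$

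Insert both bounds in (5).

(ii) Take the module of Proposition 9 with $\sum_ic_i\le d/10$. By (4),

$$E\min\{1,n^{-1/\beta}X\}\ge n^{-1/\beta}E\min\{1,X\}\ge qn^{-1/\beta}.$$

Hence (8) gives $L\ge\frac{10}{11}q^2n^{1-1/\beta}>n^{1-1/\beta}/6$.

(iii) Take $n\ge2$ stochastic parts with mean $1$ and distribution function $F$. Add one deterministic part with limit $\tau=n^{-1/(2\beta)}$, and let the prices add up to $d/n$.

At an occasion $t$, a part with $r_i\ge\tau$ is not replaced. Indeed, if $T\le t+\tau$, its replacement can be dropped. Otherwise the deterministic part forces a planned occasion in $(t,t+\tau]$, and the replacement can be moved to the first such occasion at no extra cost.

Let $b$ be the age at which the mean forecast equals $\tau$. No working stochastic individual is removed before age $b$. An individual installed before $T-b$ therefore fails with probability at least $F(b)$. By Lemma 4(ii), applied to $[0,T-b]$, each stochastic part has at least $T-b$ such individuals in expectation. Thus $C(T)\ge dnF(b)(T-b)$, and $F(b)\to1$ as $n\to\infty$.

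On the other hand, (1) gives

$$\rho^*\le\frac{d(1+1/n)\,n^{1/\beta}}{E\min\{n^{1/(2\beta)},X\}}=(1+o(1))\,dn^{1/\beta}. \qquad\square$$

The benchmark in the simulations of [1] is the policy that replaces expired parts only. Let $\rho_{\rm none}$ be its long-run cost rate.

**Proposition 11 (comparison with no opportunistic maintenance)** *With mean forecasts, the one-point policy satisfies $C(T)\le2\rho_{\rm none}T$. The constant $2$ cannot be lowered, even for one deterministic part and one Weibull part of shape $\beta>1$.*

**Proof** Failures almost surely coincide with no other expiries. Hence $\rho_{\rm none}$ is the sum in (5) plus the cost rate of the deterministic parts on their own. The plan that replaces each part $i$ at the multiples of $\mu_i$ shows that $\rho(\mu)\le\rho_{\rm none}$. So (5) gives the bound.

For sharpness, let both parts have mean life $1$, and let $d$ and the price of the deterministic part tend to $0$. By Proposition 8, the ratio of the two cost rates tends to $1+M(1)$, where $M$ is the renewal function of the stochastic part. As $\beta\downarrow1$ its life converges in distribution to a standard exponential one. Fatou's lemma, applied to $M(1)=\sum_{k\ge1}F^{*k}(1)$, gives $\liminf M(1)\ge1$. □

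### 4.4 More points of support

The experiments in [1] use one deterministic and one stochastic part, and they indicate that three points of support approximate the two-stage model well. For this module, however, even the exact distribution leaves the loss in place.

**Proposition 12 (two parts)** *Consider one deterministic part with limit $1$ and one Weibull part with mean $1$, shape $\beta>1$, and life $X$. Every two-stage policy with planning lives $1$ has*

$$L\ge(1+q)\,\frac{d}{d+c_1+c_2}\,E\min\{1,X\}.$$

*The right-hand side tends to $1+q$ as $\beta\to\infty$ and $(c_1+c_2)/d\to0$.*

**Proof** When the stochastic part fails, the two-stage model contains no randomness, so the first statement of Lemma 7 applies. At every other occasion the deterministic part has expired and must be replaced. The first step in the proof of Proposition 8 therefore remains valid, and $P(\eta_j>\delta)\le P(X>\delta)^j$.

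Condition on the history up to and including the first occasion in $B_j$. Whatever is done to the stochastic part at that occasion, (3) shows that it fails in the rest of $B_j$ with probability at least $F(1-\eta_j)$. Hence $\liminf C(T)/T\ge d(1+F(1))\ge d(1+q)$. Now apply (1). □

For many parts, a fixed discretization also retains the order of the loss in Proposition 10. No deterministic part is needed.

**Proposition 13 (fixed discretizations)** *Consider $n$ identical Weibull parts with mean $1$, shape $\beta>1$, cumulative hazard $H$, and price $d/n$. Let a two-stage policy use a common planning life $\ell$. Suppose that, for some $w\in(0,\ell]$, it takes $R_i\ge w$ with probability one whenever part $i$ is working and has age at most $w$. Then*

$$L\ge\frac{\min\{1/2,\,H(w/2)\}}{2\ell}\;n^{1-1/\beta}.$$

Such a $w$ exists, independently of $n$, whenever $\ell$ is fixed and the smallest point of support is a fixed, positive, continuous function of the age. Examples are the conditional median, any fixed finite set of quantiles at levels in $(0,1)$, and the means of a fixed number of equally likely brackets.

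**Proof** Consider a window $[G-w,G)$, where $G\ge w$ is a mark. Within the window $x\le w$. By Lemma 7, an individual installed in the window is not removed there unless it fails.

Consequently, a part that does not fail in the window uses at most two individuals in it. By (3) and convexity, their cumulative hazards increase in the window by at least $2H(w/2)$ in total.

There are at least $T/\ell-1$ disjoint windows. For each part and on every sample path, it follows that

$$(\text{number of failures})+\sum H(A)\ge(T/\ell-1)\min\{1,2H(w/2)\}.$$

By Lemma 4(i), the left-hand side has expectation $2f_i$. Finally, $C(T)\ge d\sum_if_i$, while (1) gives $\rho^*\le2dn^{1/\beta}$. □

## 5 Choosing the point of support

We keep the deterministic model and the re-optimization procedure, and change only the lives that are entered. Both constructions use fixed forecasts that are computed once and do not depend on $T$.

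### 5.1 Lives with increasing failure rate

Let $u_i$ represent the replacement rate of part $i$, and $u_0$ the rate of occasions. Consider the problem to

$$
\begin{aligned}
\text{minimize}\quad&du_0+\sum_{i\in\mathcal N}c_iu_i,\\
\text{subject to}\quad&0<u_i\le u_0,&&i\in\mathcal N,\\
&u_i=1/T_i,&&i\in\mathcal D,\\
&H_i(1/u_i)\le1,&&i\in\mathcal S,\\
&\sum_{i\in\mathcal S}u_iH_i(1/u_i)\le u_0 .
\end{aligned}\tag{9}
$$

The third group of constraints consists of positive lower bounds on the $u_i$. The function $uH_i(1/u)$ is the perspective of a convex function. Thus (9) is a convex program, and it has an optimal solution.

**Proposition 14 (constant loss)** *Let $u$ be optimal in* (9). *The one-point policy with fixed forecasts and planning lives $\ell_i=1/u_i$ satisfies, for every $T$,*

$$C(T)\le(1+1/\ln2)\,\rho^*T<2.443\,\rho^*T .$$

**Proof** Let $Z$ be the optimal value of (9). Then $z(\ell)\le Z$, and the last two groups of constraints give

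$$\sum_{i\in\mathcal S}(d+c_i)H_i(\ell_i)/\ell_i\le Z .$$

By (6) and Lemma 5, $C(T)\le(1+1/\ln2)ZT$. It remains to show that $Z\le\rho^*$.

Take any policy with finite expected cost $C'$ on a horizon $T'$. For $i\in\mathcal S$, consider the measure that counts the expected number of individuals with service time in a given set. It has total mass $K_i$ and first moment $T'$. Jensen's inequality and Lemma 4(i) give

$$f_i\ge K_iH_i(T'/K_i).$$

Put $u_0'=K_0/T'$, put $u_i'=K_i/T'$ for $i\in\mathcal S$, and put $u_i'=1/T_i$ for $i\in\mathcal D$. By Lemma 4(ii), $u'$ is feasible in (9), and its objective value is at most $(C'+d+\sum_ic_i)/T'$. Taking the infimum over policies and letting $T'\to\infty$ gives $Z\le\rho^*$. □

### 5.2 Lives with little uncertainty

Suppose that, for some $\beta\ge1$,

$$H_i(sa)\ge s^\beta H_i(a),\qquad s\ge1,\quad a\ge0,\quad i\in\mathcal S. \tag{10}$$

This holds for Weibull lives whose shapes, which may differ, are at least $\beta$.

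Let $\ell_0$ be the largest number that exceeds no life limit and satisfies $\sum_{i\in\mathcal S}H_i(\ell_0)\le1/\beta$. Put $\ell_i=T_i$ for $i\in\mathcal D$, and

$$\ell_i=\min\Big\{a\ge\ell_0:\ H_i(a)\ge\frac{c_i}{\beta(d+c_i)}\Big\},\qquad i\in\mathcal S. \tag{11}$$

Each stochastic part is thus planned with a low quantile of its life, and cheaper parts receive lower quantiles. No planning life is shorter than $\ell_0$, which the whole module reaches with probability at least $e^{-1/\beta}$.

**Proposition 15 (vanishing loss)** *Assume* (10). *The one-point policy with fixed forecasts and the planning lives* (11) *satisfies, for every $T$,*

$$C(T)\le\Big(1+\frac1\beta\Big)^2(3\beta^2)^{1/\beta}\,\rho^*T .$$

*As $\beta\to\infty$ this factor is $1+(2\ln\beta+O(1))/\beta$, independently of the number of parts, their mean lives, and the costs.*

**Proof** We first bound the sum in (6). A stochastic part with $\ell_i>\ell_0$ contributes exactly $c_i/(\beta\ell_i)$. Let $\mathcal S_0$ be the set of stochastic parts with $\ell_i=\ell_0$. If this set is nonempty, then $\min_{i\in\mathcal N}\ell_i=\ell_0$, and its parts together contribute at most $(d+\sum_{i\in\mathcal S_0}c_i)/(\beta\ell_0)$. The sum is therefore at most $z(\ell)/\beta$, and Lemma 5 gives

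$$C(T)\le(1+1/\beta)\,\rho(\ell)\,T .$$

Put $\lambda=(3\beta^2)^{1/\beta}$. Since $\rho(\ell)=\lambda\rho(\lambda\ell)$, it suffices to prove that

$$\rho(\lambda\ell)\le(1+1/\beta)\,\rho^* . \tag{12}$$

Take any policy with finite expected cost $C'$ on a horizon $T'$. We extend each of its sample paths to a plan for the deterministic lives $\lambda\ell_i$, and charge the additions to the cumulative hazard.

*Additional occasions.* The occasions cut $[0,T']$ into gaps. In each gap of length $g>\lambda\ell_0$, insert fewer than $g/(\lambda\ell_0)$ occasions so that no gap longer than $\lambda\ell_0$ remains.

No gap exceeds a life limit. Hence, if such a gap exists, $\ell_0$ is below all life limits and $\sum_{i\in\mathcal S}H_i(\ell_0)=1/\beta$. By (3) and (10), the hazard accumulated in the gap is at least

$$\sum_{i\in\mathcal S}H_i(g)\ge\frac1\beta\Big(\frac g{\ell_0}\Big)^\beta\ge3\beta\,\frac g{\lambda\ell_0}.$$

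By Lemma 4(i), the inserted occasions have expected cost at most $\sum_{i\in\mathcal S}df_i/(3\beta)$.

*Additional replacements.* Consider an individual of part $i$ with service time $A>\lambda\ell_i$. Necessarily $i\in\mathcal S$. Cut its service interval at the latest occasion that leaves a first piece of length at most $\lambda\ell_i$. Repeat until the remainder has length at most $\lambda\ell_i$. This is possible because all gaps are now at most $\lambda\ell_0\le\lambda\ell_i$. Insert a replacement of part $i$ at each cut.

Any two consecutive pieces have total length greater than $\lambda\ell_i$. There are thus fewer than $2A/(\lambda\ell_i)$ cuts. By (10) and (11),

$$H_i(A)\ge\Big(\frac A{\ell_i}\Big)^\beta\frac{c_i}{\beta(d+c_i)}\ge3\beta\,\frac A{\lambda\ell_i}\cdot\frac{c_i}{d+c_i}.$$

The cuts for this individual therefore cost at most $2(d+c_i)H_i(A)/(3\beta)$. By Lemma 4(i), all the inserted replacements have expected cost at most $\sum_{i\in\mathcal S}2(d+c_i)f_i/(3\beta)$.

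The two kinds of additions together have expected cost at most $\sum_{i\in\mathcal S}(d+c_i)f_i/\beta$. By Lemma 4(ii) this is at most $C'/\beta$. Every extended path is a feasible plan, so $V(\lambda\ell,T')\le(1+1/\beta)C'$. Taking the infimum over policies and letting $T'\to\infty$ proves (12). □

## 6 Conclusions

Small uncertainty does not by itself justify planning with expected lives. For the modules of Proposition 9, re-optimization settles into block replacement at the mean life, and in the long run about 43% or more of the stochastic parts fail before each block replacement. For Weibull lives of a common shape, the order $n^{1-1/\beta}$ of the worst loss increases as the lives become more predictable. These are worst-case statements, and they are consistent with the good results that [1] reports for one particular turbine.

The remedy requires no change to the optimization model. Cost-dependent planning lives give a bounded loss for all lives with increasing failure rate. The quantiles (11) give a loss factor that tends to one as the Weibull shapes grow, however large the module is.

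Our guarantees assume that the deterministic problem is solved exactly. Our lower bounds are proved in continuous time, and a coarse time grid would merge nearby failures into one occasion. They do not cover two-stage models that also sample the lives of later individuals, such as that of [14]. We do not know whether the constant in Proposition 14, or the rate in Proposition 15, is the best possible with one point of support.
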